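# Analysis of node2vec on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node2vec algorithm embeds a graph by sampling a second-order random walk, whose in-out parameter $q$ rewards or penalizes steps that close a triangle. For $q\neq1$, the stationary law of this walk, and hence the matrix that the algorithm factorizes, has been known only on special graphs. We determine both in the large-data limit for neighborhood graphs of points drawn from a density $\rho$ on a closed manifold. We prove a uniform local limit theorem toward the diffusion generated by $\rho^{-\gamma}\operatorname{div}(\rho^{\gamma}\nabla\,\cdot\,)$, and deduce that the stationary probability of a vertex is asymptotically proportional to its degree raised to the power $\gamma-1$. The exponent $\gamma$ depends only on $q$ and the dimension. It is strictly increasing in $q$, equals $2$ at $q=1$, and tends to $3$ as $q\to\infty$. In this model, node2vec is therefore asymptotically equivalent to DeepWalk on a degree-reweighted graph.

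## 1. Introduction

This paper determines the large-data limit of node2vec [11] on graphs built from manifold data. The algorithm samples random walks and assigns similar vectors to vertices that often appear close together in them. It differs from DeepWalk [20] in that the walk remembers its previous vertex. A step back has weight $1/p$, a step that closes a triangle with the previous vertex has weight $1$, and any other step has weight $1/q$.

The basic question is what $q$ changes in the output. The parameter was introduced to interpolate between breadth-first and depth-first exploration, and thereby between embeddings of structural roles and embeddings of communities. Qiu et al. [21] expressed the matrix that node2vec factorizes in terms of the stationary law of the walk, and left an explicit matrix form open. That law is the obstacle. For $q\ne1$ it has, to our knowledge, been computed only for regular graphs and for household models [1, 17, 23]. On general graphs it has no local formula (Proposition 3.4).

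We answer the question for the standard model of manifold learning, the $\varepsilon$-neighborhood graph of $n$ samples from a density $\rho$. Here the degrees vary and a positive fraction of steps close a triangle, so the effect of $q$ survives in the limit. Our starting point is an idea of Weihs, Bertozzi and Thorpe [25]: by reflection symmetry, the common neighbors of two points are centered at their midpoint. They use this to show that hypergraphs of $s$-cliques give a limiting Laplacian with weight $\rho^{s}$.

Our first contribution is the limit of the walk. It is a diffusion with weight $\rho^\gamma$, where $\gamma$ is in general not an integer. Successive steps are correlated, so $\gamma$ is determined by an integral equation on the unit ball. The midpoint identity reduces this equation, for all $q$ at once, to the spectral measure of one self-adjoint operator. This yields monotonicity in $q$ and explicit two-sided bounds. Although the walk is not reversible, its transition probabilities and its stationary law converge uniformly at the level of single vertices.

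Our second contribution is the limit of the embedding. For any fixed window, the leading eigenvectors of the normalized co-occurrence matrix converge to eigenfunctions of the weighted Laplacian. For windows on the diffusive scale, the skip-gram loss is uniformly close to that of DeepWalk with edge weights $(\deg x\,\deg y)^{\gamma/2-1}$. Thus $q$ acts as the density normalization of diffusion maps [5] together with a change of clock, and $p$ has no limiting effect.

Section 2 surveys earlier work and recalls heat kernel estimates. Section 3 sets up the model and states the theorems, Section 4 proves them, and Section 5 describes what remains open. Two auxiliary proofs are in Appendix A.

## 2. Background

### 2.1. Related works

**Theory of node2vec.** Meng and Masuda [17] study the walk as a Markov chain on directed edges. They obtain its stationary law for $q=1$ and examine its spectral gap on symmetric and empirical networks. Schroeder and Stegehuis [23] compute the stationary law on household models. Avena, Bet, Schroeder and Stegehuis [1] study stationarity and recurrence on general graphs, where the analysis simplifies in the regular case. These are the closest works, and none covers irregular geometric graphs. The matrix factorization view of skip-gram is due to Levy and Goldberg [16] and was extended to graphs in [21]. Existing statistical guarantees for node2vec concern block models [2, 6, 26].

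**Continuum limits of first-order walks.** Generators of walks on neighborhood graphs converge to weighted Laplacians [5, 14, 24], and spectra can be treated variationally [8]. Hashimoto, Sun and Jaakkola [13] identify the stationary law of first-order walks on directed neighborhood graphs. They use the same length-scale condition as we do, and they assume that the rescaled stationary laws are equicontinuous. We prove the corresponding regularity for our walk. Co-occurrence counts are related to heat kernels in [12].

**Clique weights on hypergraphs.** In [25], a hyperedge is weighted by the product of the pairwise kernels of its vertices. The midpoint identity appears there in the proof of the lemma "Constant identity II", where it puts the limiting operator in divergence form. That paper concerns symmetric energies for semi-supervised learning and does not consider walks with memory.

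**Technical background.** We use perturbed test functions [7, 19], as in diffusion limits of velocity-jump processes [15]. The self-improving bound in Proposition 4.5 is in the spirit of inductive proofs of Berry–Esseen estimates [4]. Lemma 4.6 uses the splitting of a Markov kernel [18].

### 2.2. Weighted heat kernels

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d$, and let $\rho$ be a smooth positive function on it. For $\kappa\in\mathbb R$, let $\mu_\kappa$ be the probability measure proportional to $\rho^\kappa\,\mathrm{dvol}$, and set
$$\Delta_\kappa u=\rho^{-\kappa}\operatorname{div}(\rho^\kappa\nabla u)=\Delta u+\kappa\,\nabla\log\rho\cdot\nabla u .$$
Let $0=\Lambda_1<\Lambda_2\le\cdots$ be the eigenvalues of $-\Delta_\kappa$, with smooth eigenfunctions $\psi_k$ that are orthonormal in $L^2(\mu_\kappa)$. The heat kernel relative to $\mu_\kappa$ is
$$h_t(x,y)=\sum_k e^{-t\Lambda_k}\psi_k(x)\psi_k(y).$$
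The following facts are classical [9, 10, 22].

**Theorem 2.1 (Heat kernel estimates).** *For $t>0$ the series converges uniformly, and $h_t(x,y)$ is positive and jointly smooth. As $t\to\infty$, $h_t\to1$ uniformly. As $t\to0$, $\int h_t(x,\cdot)f(x)\,\mathrm d\mu_\kappa(x)\to f$ uniformly for continuous $f$. For every $T$ there is $C$ such that, for $0<t\le T$ and $0\le j\le4$,*
$$|\nabla_x^jh_t(x,y)|\le Ct^{-(d+j)/2}e^{-\operatorname{dist}(x,y)^2/(Ct)},$$
*and $h_t(x,y)\ge C^{-1}t^{-d/2}$ whenever $\operatorname{dist}(x,y)\le\sqrt t$.*

## 3. Main results

### 3.1. General notation and setting

We write $|x-y|$ for Euclidean distance and $\operatorname{dist}$ for geodesic distance. The closed unit ball of $\mathbb R^d$ is $B$, its volume is $|B|$, and $\langle f,f'\rangle=|B|^{-1}\int_Bff'$. We set $\iota(z)=z$ and $\zeta(z)=z_1$, so that $\langle\zeta,\zeta\rangle=1/(d+2)$. A colon denotes the Frobenius product of matrices. Tangent spaces are identified with $\mathbb R^d$ by a measurable choice of orthonormal frames.

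"Almost surely" refers to the sample, while $\mathbf P$ and $\mathbf E$ refer to the walk on a fixed sample. Constants $C$ do not depend on $n$. All terms $o(1)$ and $O(\cdot)$ are uniform over vertices and edges.

### 3.2. node2vec setting

Let $\Omega_n=\{x_1,\dots,x_n\}\subset\mathcal M$. For $x,y\in\Omega_n$, write $x\sim y$ if $0<|x-y|\le\varepsilon$, and let $\vec E_n$ be the set of such ordered pairs. Multiplying the node2vec weights by $q$ gives the symmetric function
$$w(x,v)=\begin{cases}q/p& v=x,\\ q& v\sim x,\\ 1&\text{otherwise.}\end{cases}$$
The walk $(X_m)$ is defined by letting $e_m=(X_{m-1},X_m)$ be the Markov chain on $\vec E_n$ with transitions
$$P_n\big((x,y),(y,v)\big)=\frac{w(x,v)\deg(v)^{-\alpha}}{\sum_{v'\sim y}w(x,v')\deg(v')^{-\alpha}},\qquad v\sim y. \tag{3.1}$$
Standard node2vec has $\alpha=0$. General $\alpha$ corresponds to edge weights $(\deg y\,\deg v)^{-\alpha}$, and $p=q=1$ gives the DeepWalk walk for those weights. The rescaled step along an edge is
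$$z(x,y)=-\varepsilon^{-1}\exp_y^{-1}(x)\in T_y\mathcal M .$$

If the graph is connected, then $P_n$ is irreducible, because every path has positive probability. We denote its stationary law by $\vec\pi_n$, and the stationary law of $X_m$ by $\pi_n$. The co-occurrence matrix of the stationary walk with window $W$ is
$$\mathsf C_n(x,y)=\frac1{2W}\sum_{m=1}^W\big[\mathbf P(X_0=x,X_m=y)+\mathbf P(X_0=y,X_m=x)\big].$$
With $b>0$ negative samples drawn from $\pi_n$, the expected skip-gram loss is
$$\mathcal R_n(Y)=\sum_{x,y}\Big[\mathsf C_n(x,y)\log(1+e^{-Y_{xy}})+b\,\pi_n(x)\pi_n(y)\log(1+e^{Y_{xy}})\Big],$$
where $Y_{xy}$ is the inner product of the vertex vector of $x$ with the context vector of $y$. The unconstrained minimizer, $\log\big(\mathsf C_n(x,y)/(b\,\pi_n(x)\pi_n(y))\big)$, is the matrix of [21].

Spectral embeddings use the operator $\varepsilon^{-2}(I-\operatorname{diag}(\pi_n)^{-1}\mathsf C_n)$. It is self-adjoint for the inner product $\langle f,f'\rangle_n=\sum_x\pi_n(x)f(x)f'(x)$, and its quadratic form is
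$$\mathcal E_n(f)=\frac1{2W\varepsilon^2}\sum_{m=1}^W\mathbf E\big(f(X_m)-f(X_0)\big)^2 .$$
We write $\Lambda_{n,1}\le\Lambda_{n,2}\le\cdots$ for its eigenvalues.

### 3.3. The continuum exponent

Let $\beta=q-1$. For $z\in\mathbb R^d$, define the radial functions
$$\lambda(z)=\frac{|B\cap(B+z)|}{|B|},\qquad N(z)=1+\beta\lambda(z),$$
and the constants
$$\bar N=\langle N,1\rangle,\qquad \ell_d=(d+2)\langle\lambda\zeta,\zeta\rangle.$$
On the odd functions in $L^2(B)$, consider the self-adjoint operator
$$Hf(z)=\frac1{|B|}\int_{B\cap(B+z)}\big(f(z)+f(z')\big)\,\mathrm dz' .$$
Its quadratic form is
$$\langle f,Hf\rangle=\frac1{2|B|^2}\int_B\int_B\mathbf 1_{\{|z-z'|\le1\}}\big(f(z)+f(z')\big)^2\,\mathrm dz\,\mathrm dz'.$$
Odd functions have mean zero, so dropping the indicator shows that $0\le H\le I$.

Let $\mathfrak m$ be the probability measure on $[0,1]$ given by $\int F\,\mathrm d\mathfrak m=(d+2)\langle\zeta,F(H)\zeta\rangle$. It depends only on $d$. With $\varphi(r)=r^2/(1+r)$, we define
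$$J=1+\frac29\int\varphi(\beta s)\,\mathrm d\mathfrak m(s),\qquad \gamma(q)=\frac{2+\beta\ell_d}{J},\qquad D(q)=\frac{J}{2(d+2)\bar N}. \tag{3.2}$$
From now on,
$$\kappa=(1-\alpha)\gamma(q),\qquad D=D(q),\qquad \omega=\frac{\rho^{\kappa-1}}{\int\rho^\kappa\,\mathrm{dvol}} .$$

### 3.4. Assumptions

- **S.1** (Space). $\mathcal M$ is a smooth, compact, connected submanifold of a Euclidean space, without boundary, of dimension $d\ge1$.
- **M.1** (Measure). The probability measure $\mu$ on $\mathcal M$ has a smooth positive density $\rho$.
- **D.1** (Data). The points $x_1,x_2,\dots$ are independent with law $\mu$.
- **W.1** (Walk). The parameters $p,q>0$ and $\alpha\in\mathbb R$ are fixed.
- **L.1** (Length scale). $\varepsilon=\varepsilon_n\to0$ and $n\varepsilon^{d+2}/\log n\to\infty$.

We write $\delta=(\log n/(n\varepsilon^d))^{1/2}$, so that L.1 gives $\delta/\varepsilon\to0$. This is the usual condition for pointwise convergence of first-order graph Laplacians [14].

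### 3.5. Theorem statements

#### 3.5.1. The random walk

We first describe how the limit depends on $q$.

**Proposition 3.1 (The exponent and the clock).** *On $(0,\infty)$, the function $\gamma$ is strictly increasing and $D$ is strictly decreasing. Moreover,*
$$\frac{2+\beta\ell_d}{1+\ell_d\beta^2/(3q)}\le\gamma(q)\le\frac{2+3\beta\ell_d}{1+\beta\ell_d}. \tag{3.3}$$
*In particular, $0<\gamma<3$, $\gamma(1)=2$, and $\gamma(q)\to3$ as $q\to\infty$.*

The values $2$ and $3$ are the exponents of edges and triangles in [25]. For $d=2$, the radial derivative of $\lambda$ is $-\sqrt{4-r^2}/\pi$, and integration by parts gives $\ell_2=\frac43-\frac{3\sqrt3}{2\pi}$. On the parameter grid of [11], (3.3) then gives:

| $q$ | $1/4$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|
| $\gamma(q)$ | $[1.17,1.39]$ | $[1.61,1.67]$ | $2$ | $[2.31,2.34]$ | $[2.55,2.61]$ |

For $q\ne1$, the conditional mean of a step is of order $\varepsilon$. Test functions must therefore be corrected before a generator can be read off at order $\varepsilon^2$.

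**Theorem 3.2 (Pointwise consistency).** *Assume S.1, M.1, D.1, W.1 and L.1. Almost surely, for all large $n$, there is a linear map $u\mapsto U$ from $C^3(\mathcal M)$ to functions on $\vec E_n$ such that, on every edge $(x,y)$,*
$$|U(x,y)-u(y)|\le C\varepsilon|\nabla u(y)|+C\varepsilon^2|\nabla^2u(y)|, \tag{3.4}$$
$$\Big|\frac{(P_nU-U)(x,y)}{\varepsilon^2}-D\Delta_\kappa u(y)\Big|\le C\frac\delta\varepsilon|\nabla u(y)|+C\varepsilon\sum_{j=1}^3\ \sup_{\operatorname{dist}(\cdot,y)\le2\varepsilon}|\nabla^ju| . \tag{3.5}$$
*The constant $C$ does not depend on $u$.*

Our main result describes the walk at individual vertices.

**Theorem 3.3 (Local limit theorem and stationary law).** *Assume S.1, M.1, D.1, W.1 and L.1. Almost surely, the following hold.*

1. *(Transition probabilities) For all $0<t_1<t_2$,*
$$n\,\mathbf P\big(X_m=v\mid e_0=(x,y)\big)=h_{Dm\varepsilon^2}(y,v)\,\omega(v)+o(1),$$
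*uniformly over $(x,y)\in\vec E_n$, $v\in\Omega_n$ and $m\varepsilon^2\in[t_1,t_2]$.*

2. *(Stationary law) The graph is connected for large $n$, and*
$$\pi_n(y)=(1+o(1))\frac{\omega(y)}n,\qquad \vec\pi_n(x,y)=(1+o(1))\frac{N(z(x,y))\,\omega(y)}{n^2\varepsilon^d|B|\bar N\rho(y)} . \tag{3.6}$$
*In particular, for standard node2vec,*
$$\pi_n(y)=(1+o(1))\,\frac{\deg(y)^{\gamma(q)-1}}{\sum_v\deg(v)^{\gamma(q)-1}} .$$

The last formula is local, and this depends on the geometry. On general graphs, no local formula holds even up to constant factors.

**Proposition 3.4 (No local formula on general graphs).** *Let $\alpha=0$, $p>0$ and $q\neq1$. There is $r\ne1$ with the following property. For every $k$, some connected graph of maximum degree $4$ has vertices $u_1,\dots,u_k$ whose stationary probabilities satisfy $\pi(u_{j+1})=r\,\pi(u_j)$. For each $L\ge1$, the balls of radius $L$ around the $u_j$ with $L<j\le k-L$ are isomorphic as rooted graphs.*

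#### 3.5.2. The embedding

**Theorem 3.5 (Asymptotic analysis of the embedding).** *Assume S.1, M.1, D.1, W.1 and L.1. Almost surely, the following hold.*

1. *(Fixed window) Let $W$ be fixed. There is $\sigma_W>0$, depending only on $d$, $q$ and $W$, such that $\Lambda_{n,k}\to\sigma_W\Lambda_k$ for every $k$. A unit eigenvector for $\Lambda_{n,k}$ is within $o(1)$, in the norm $\|\cdot\|_n$, of the restriction of an eigenfunction of $-\Delta_\kappa$ with eigenvalue $\Lambda_k$.*

2. *(Diffusive window) Let $DW\varepsilon^2\to\tau\in(0,\infty)$, and put $\bar h_\tau=\tau^{-1}\int_0^\tau h_t\,\mathrm dt$. Then*
$$\sum_{x\neq y}\Big|\mathsf C_n(x,y)-\frac{\omega(x)\omega(y)\bar h_\tau(x,y)}{n^2}\Big|\to0. \tag{3.7}$$

3. *(Equivalence with DeepWalk) In the setting of part 2, let $\mathcal R_n'$ be the loss for the parameters $p'=q'=1$ and $\alpha'=1-\kappa/2$, with window $W'=\lfloor WD(q)/D(1)\rfloor$. For every $L$,*
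$$\sup_{\max_{x,y}|Y_{xy}|\le L}|\mathcal R_n(Y)-\mathcal R_n'(Y)|\to0 .$$
*If $Y$ and $Y'$ minimize the two losses over a common convex set of such matrices, then $n^{-2}\sum_{x,y}(Y_{xy}-Y'_{xy})^2\to0$.*

By (3.6) and (3.7), the matrix of [21] is within $o(1)$ of $\log(\bar h_\tau/b)$ at all but $o(n^2)$ entries. Part 3 also applies to bounded embeddings of any prescribed dimension: a minimizer of either loss minimizes the other up to $o(1)$. If $\rho$ is constant or $\alpha=1$, then $\Delta_\kappa=\Delta$ and $q$ changes only the clock.

## 4. Proofs

### 4.1. Identification of the constants

In flat space with constant density, the rescaled steps of the walk form a Markov chain on $B$ with kernel
$$QF(z)=\frac1{N(z)|B|}\int_B\big(1+\beta\mathbf 1_{\{|z+z'|\le1\}}\big)F(z')\,\mathrm dz' .$$
We use this formula for all $z\in2B$. The factor in parentheses is symmetric in $z$ and $z'$. Hence $Q$ is reversible for the probability measure $\nu(\mathrm dz)=N(z)\,\mathrm dz/(\bar N|B|)$ on $B$. Below, *equivariant* always refers to the orthogonal group.

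**Lemma 4.1 (Cell problems).** *Let $F$ be a Lipschitz function on $2B$ with scalar, vector or matrix values. Then $QF$ and $\mathcal SF=\sum_{j\ge0}(Q^jF-\nu(F))$ are Lipschitz on $2B$, and*
$$(I-Q)\mathcal SF=F-\nu(F).$$
*If $F$ is equivariant, so are $QF$ and $\mathcal SF$.*

*Proof.* The measure $Q(z,\cdot)$ dominates $\min(q,1/q)$ times the uniform law on $B$. By Doeblin's theorem the series converges uniformly, and the identity follows by telescoping.

Two unit balls with centers at distance $r$ have a symmetric difference of volume $O(r)$. Hence $Q$ maps bounded functions to Lipschitz functions, and $\mathcal SF=F-\nu(F)+Q\mathcal SF$ is Lipschitz. Finally, $Q$ and $\nu$ are invariant under the orthogonal group. ∎

The next lemma is the reflection identity of [25], in the form that we need.

**Lemma 4.2 (Midpoint identity).** *We have $H\zeta=\frac32\lambda\zeta$. In particular, $\int s\,\mathrm d\mathfrak m(s)=\frac32\ell_d$.*

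*Proof.* The isometry $z'\mapsto z-z'$ exchanges $B$ and $B+z$. Their intersection therefore has centroid $z/2$, and $H\zeta(z)=\lambda(z)(z_1+z_1/2)$. ∎

Let $g=\mathcal S\iota$. Since $\nu(\iota)=0$, we have $g=\iota+Qg$. Define the equivariant matrix functions
$$A=\iota\otimes(g-\iota/2),\qquad A'=Q(\iota\otimes g)-Q\iota\otimes Qg .$$

**Lemma 4.3 (Constant identities).** *We have $\nu(A)=D\,I$ and $\nu(A')=\gamma D\,I$.*

*Proof.* By equivariance, both matrices are multiples of the identity, so it suffices to compute their first diagonal entries. For odd $f$, the substitution $z'\mapsto-z'$ gives $NQf=-\beta(H-\lambda)f$. Hence
$$N(I-Q)f=(I+\beta H)f.$$
The function $g_1$ is odd and satisfies $(I-Q)g_1=\zeta$. Lemma 4.2 therefore gives
$$N\zeta=\big(I+\tfrac23\beta H\big)\zeta,\qquad NQ\zeta=-\tfrac13\beta H\zeta,\qquad g_1=(I+\beta H)^{-1}\big(I+\tfrac23\beta H\big)\zeta .$$
The inverse exists because $\beta>-1$ and $0\le H\le I$. For $r>-1$,
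$$\Big(1+\frac{2r}3\Big)\Big(\frac{1+2r/3}{1+r}-\frac12\Big)=\frac{(1+r/3)(1+2r/3)}{2(1+r)}=\frac12\Big(1+\frac29\varphi(r)\Big). \tag{4.1}$$
The spectral theorem now yields
$$\nu(A_{11})=\frac{\langle N\zeta,g_1-\zeta/2\rangle}{\bar N}=\frac{J}{2(d+2)\bar N}=D.$$
By reversibility,
$$\nu(A'_{11})=\nu\big(\zeta\,(I-Q^2)g_1\big)=\nu\big(\zeta\,(I+Q)\zeta\big)=\frac{\langle\zeta,(I+\frac13\beta H)\zeta\rangle}{\bar N}=\frac{1+\beta\ell_d/2}{(d+2)\bar N}.$$
By (3.2), this equals $\gamma D$. ∎

*Proof of Proposition 3.1.* We claim that $(1+a\beta)/J$ is strictly increasing in $\beta>-1$ for every $a\in[\ell_d/2,1]$.

On $(-1,0]$ the numerator is positive and strictly increasing. There $J$ is nonincreasing, because $\varphi$ decreases on $(-1,0]$. For $\beta>0$, put
$$I_1=\int\frac{(\beta s)^2}{1+\beta s}\,\mathrm d\mathfrak m,\qquad I_2=\int\frac{(\beta s)^2}{(1+\beta s)^2}\,\mathrm d\mathfrak m .$$
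Then $J=1+\frac29I_1$ and $\beta\,\partial_\beta J=\frac29(I_1+I_2)$. We have $I_2\le1$. Since $r^2(2+r)/(1+r)^2\le r$ for $r\ge0$, Lemma 4.2 also gives $I_1+I_2\le\frac32\beta\ell_d\le3a\beta$. Therefore
$$\beta J^2\,\partial_\beta\frac{1+a\beta}J=a\beta-\frac29(I_1+I_2)-\frac29a\beta I_2\ge\frac{a\beta}9>0,$$
which proves the claim.

The choice $a=\ell_d/2$ shows that $\gamma$ increases. The function $\lambda$ decreases with $|z|$, and $\ell_d$ is its average over $B$ with weight $|z|^2$. Hence $\ell_d\le\langle\lambda,1\rangle\le1$, and the choice $a=\langle\lambda,1\rangle$ shows that $D$ decreases.

Finally, $\varphi$ is convex on $(-1,\infty)$ and $\varphi(0)=0$. Jensen's inequality and the bound $\varphi(\beta s)\le s\varphi(\beta)$ give
$$\varphi\big(\tfrac32\beta\ell_d\big)\le\int\varphi(\beta s)\,\mathrm d\mathfrak m\le\tfrac32\ell_d\,\beta^2/q .$$
Inserting these bounds in (3.2) and using (4.1) gives (3.3). The remaining statements follow from (3.3). ∎

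### 4.2. Pointwise convergence

We apply Lemma A.1 and the strong law of large numbers to countably many functions only, and we work on the almost sure event where all these applications hold. For $v$ near $y$, write $z'_v=\varepsilon^{-1}\exp_y^{-1}(v)$. Set $\theta=(1-\alpha)\nabla\log\rho$.

**Lemma 4.4 (Local averages).** *Let $F$ be a fixed Lipschitz function on $2B$. For $x,y\in\Omega_n$ with $|x-y|\le\varepsilon$, and $z=z(x,y)$,*
$$\frac1{n\varepsilon^d\rho(y)}\sum_{\substack{|v-x|\le\varepsilon\\|v-y|\le\varepsilon}}F(z'_v)=\int_{B\cap(B-z)}F(z')\big(1+\varepsilon z'\cdot\nabla\log\rho(y)\big)\,\mathrm dz'+O(\varepsilon^2+\delta). \tag{4.2}$$
*If $x\sim y$, then*
$$\sum_{v\sim y}P_n\big((x,y),(y,v)\big)F(z'_v)=QF(z)+\varepsilon\,\theta(y)\cdot\big(Q(\iota F)-Q\iota\,QF\big)(z)+O(\varepsilon^2+\delta), \tag{4.3}$$
*and, for $v\sim y$,*
$$P_n\big((x,y),(y,v)\big)=(1+o(1))\frac{w(x,v)}{n\varepsilon^d|B|\rho(y)N(z)} . \tag{4.4}$$

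*Proof.* The quadratic term in the Taylor expansion of $\exp_y$ is normal to $\mathcal M$. For $\xi,\xi'$ in a bounded set, it follows that
$$|\exp_y(\varepsilon\xi)-\exp_y(\varepsilon\xi')|=\varepsilon|\xi-\xi'|\,(1+O(\varepsilon^2)). \tag{4.5}$$
In the coordinate $z'$, the region of summation in (4.2) therefore differs from $B\cap(B-z)$ by a set of volume $O(\varepsilon^2)$. In the same coordinate, $\mu$ has density
$$\varepsilon^d\rho(y)\big(1+\varepsilon z'\cdot\nabla\log\rho(y)+O(\varepsilon^2)\big).$$
Lemma A.1 now gives (4.2).

Any single vertex contributes $O(1/(n\varepsilon^d))=O(\delta)$ to (4.2). Taking $x=y$ and $F=1$, we obtain
$$\deg(y)=n\varepsilon^d|B|\rho(y)\big(1+O(\varepsilon^2+\delta)\big). \tag{4.6}$$
Hence $(\deg v/\deg y)^{-\alpha}=1-\alpha\varepsilon z'_v\cdot\nabla\log\rho(y)+O(\varepsilon^2+\delta)$ for $v\sim y$. Also $w(x,v)=1+\beta\mathbf 1_{\{|v-x|\le\varepsilon\}}$ for $v\ne x$. Applying (4.2) to $F$ and $\iota F$, for the pairs $(y,y)$ and $(x,y)$, gives
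$$\frac{\sum_{v\sim y}w(x,v)(\deg v/\deg y)^{-\alpha}F(z'_v)}{n\varepsilon^d|B|\rho(y)N(z)}=QF(z)+\varepsilon\,\theta(y)\cdot Q(\iota F)(z)+O(\varepsilon^2+\delta).$$
The case $F=1$ gives (4.4). Dividing by that case gives (4.3). ∎

*Proof of Theorem 3.2.* Let $\Psi=\mathcal S(QA)$ and $\Phi=\mathcal SA'$. By Lemmas 4.1 and 4.3,
$$QA+Q\Psi-\Psi=D\,I,\qquad A'+Q\Phi-\Phi=\gamma D\,I. \tag{4.7}$$
With $z=z(x,y)$, and with $\theta$ and all derivatives evaluated at $y$, define
$$U(x,y)=u(y)+\varepsilon\nabla u\cdot Qg(z)+\varepsilon^2\big[\nabla^2u:\Psi(z)+(\theta\otimes\nabla u):\Phi(z)\big].$$
By equivariance, $U$ does not depend on the choice of frames. The bound (3.4) is immediate.

Let $[u]_3$ denote the sum of suprema in (3.5). Take $v\sim y$ and write $z'=z'_v$. The vector $z(y,v)$ is the parallel transport of $z'$ along the geodesic from $y$ to $v$. We expand along this geodesic, using equivariance and $Qg=g-\iota$:
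$$U(y,v)=u(y)+\varepsilon\nabla u\cdot g(z')+\varepsilon^2\big[\nabla^2u:(A+\Psi)(z')+(\theta\otimes\nabla u):\Phi(z')\big]+O(\varepsilon^3[u]_3).$$
Now average over $v$, applying (4.3) to the components of $g$, $A+\Psi$ and $\Phi$. Since $\delta\le\varepsilon$ for large $n$,
$$\begin{aligned}P_nU(x,y)={}&u(y)+\varepsilon\nabla u\cdot Qg(z)\\&+\varepsilon^2\big[\nabla^2u:(QA+Q\Psi)(z)+(\theta\otimes\nabla u):(A'+Q\Phi)(z)\big]\\&+O\big(\varepsilon\delta|\nabla u(y)|+\varepsilon^3[u]_3\big).\end{aligned}$$
Subtract $U(x,y)$ and use (4.7). The main term that remains is $\varepsilon^2D(\Delta u+\gamma\,\theta\cdot\nabla u)=\varepsilon^2D\Delta_\kappa u(y)$. ∎

### 4.3. The local limit theorem

We first control the law of the walk at resolution $K\varepsilon$, for a large constant $K$. We then show that this law is asymptotically flat below that resolution.

#### 4.3.1. Estimates above the scale $\varepsilon$

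**Proposition 4.5 (Smoothed transition probabilities).** *For every $T>0$ there are $C$ and $K_0\ge2$ such that the following holds for large $n$. For every starting edge, $y\in\mathcal M$, $0\le m\le T\varepsilon^{-2}$ and $K_0\varepsilon\le r\le\operatorname{diam}\mathcal M$,*
$$\mathbf P\big(\operatorname{dist}(X_m,y)\le r\big)\le Cr^d(m\varepsilon^2+r^2)^{-d/2}, \tag{4.8}$$
$$\big|\mathbf E\,h_{r^2}(X_m,y)-h_{r^2+Dm\varepsilon^2}(X_0,y)\big|\le C(m\varepsilon^2+r^2)^{-d/2}\Big(\frac\varepsilon r+\frac\delta\varepsilon\Big). \tag{4.9}$$

*Proof.* Fix $n$, the starting edge and $K_0\ge2$. The constants below do not depend on $K_0$. Let $\Theta$ be the smallest constant for which (4.8) holds over the stated range. It is finite, and taking $r=\operatorname{diam}\mathcal M$ shows that $\Theta\ge1$. Thus (4.8) also holds for $r>\operatorname{diam}\mathcal M$, with constant $C\Theta$.

Put $G_t=t^{-d/2}\exp(-\operatorname{dist}(\cdot,y)^2/(C_1t))$, where $C_1$ is a large constant. Summing over dyadic annuli around $y$ gives
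$$\mathbf E\,G_t(X_j)\le C\Theta\,(j\varepsilon^2+t)^{-d/2}\qquad\text{for }t\ge K_0^2\varepsilon^2,\ j\le T\varepsilon^{-2}. \tag{4.10}$$

Let $\tau_j=r^2+D\varepsilon^2(m-j)$ and $u_j=h_{\tau_j}(\cdot,y)$, and let $U_j$ be the corrected function of Theorem 3.2. Fix $j<m$. Since $\tau_{j+1}\ge\varepsilon^2$, Theorem 2.1 and the heat equation give, for $C_1$ large enough,
$$|\nabla^k\partial_t^l h_t(v,y)|\le C\tau_{j+1}^{-k/2-l}\,G_{\tau_{j+1}}(X_j)$$
whenever $k+2l\le4$, $t\in[\tau_{j+1},\tau_j]$ and $\operatorname{dist}(v,X_j)\le2\varepsilon$.

Apply (3.5) to $u_{j+1}$, and apply (3.4) to $u_{j+1}-u_j$. By Taylor's formula in time,
$$u_{j+1}-u_j=-D\varepsilon^2\Delta_\kappa u_{j+1}+O\Big(\varepsilon^4\sup_{t\in[\tau_{j+1},\tau_j]}|\partial_t^2h_t(\cdot,y)|\Big).$$
The terms containing $\Delta_\kappa u_{j+1}$ cancel, which leaves
$$|P_nU_{j+1}-U_j|(e_j)\le C\big(\varepsilon^3\tau_{j+1}^{-3/2}+\varepsilon\delta\,\tau_{j+1}^{-1/2}\big)G_{\tau_{j+1}}(X_j).$$
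Summed over $j<m$, the factors in parentheses are at most $C(\varepsilon/r+\delta/\varepsilon)$. Moreover, $j\varepsilon^2+\tau_{j+1}$ is comparable to $m\varepsilon^2+r^2$. At the endpoints $j=0$ and $j=m$, (3.4) gives $|U_j(e_j)-u_j(X_j)|\le C(\varepsilon/r)G_{\tau_j}(X_j)$. Taking expectations, telescoping and using (4.10), we obtain (4.9) with $C\Theta$ in place of $C$.

By Theorem 2.1, $r^{-d}\mathbf 1_{\{\operatorname{dist}(\cdot,y)\le r\}}\le Ch_{r^2}(\cdot,y)$ and $h_{r^2+Dm\varepsilon^2}\le C(m\varepsilon^2+r^2)^{-d/2}$. The definition of $\Theta$ therefore gives
$$\Theta\le C+C\Theta\Big(\frac1{K_0}+\frac\delta\varepsilon\Big).$$
Choose $K_0$, and then $n$, so large that the coefficient of $\Theta$ on the right is at most $1/2$. Then $\Theta\le 2C$, which proves both claims. ∎

#### 4.3.2. Regularity at the scale $\varepsilon$

The distance between two directed edges will mean the geodesic distance between their terminal vertices.

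**Lemma 4.6 (Local smoothing).** *For every $R>0$,*
$$\lim_{s\to\infty}\ \limsup_{n\to\infty}\ \max_{\operatorname{dist}(e,e')\le R\varepsilon}\ \sup_{|f|\le1}\big|P_n^sf(e)-P_n^sf(e')\big|=0 .$$

*Proof. Step 1: the flat walk.* Let $(\xi_i)$ be the walk in $\mathbb R^d$ whose steps $Z_i=\xi_i-\xi_{i-1}$ form a Markov chain with kernel $Q$. Let $P_\infty$ be the transition operator of the pair $(\xi_{i-1},\xi_i)$. We prove the analogous statement for $P_\infty$, for two starts whose positions $\xi_0$ are at distance at most $R$.

Write $Q(z,\cdot)=c\,\mathrm{Unif}(B)+(1-c)\tilde Q(z,\cdot)$ with $c=\frac12\min(q,1/q)$. At each time, toss a coin that shows heads with probability $c$. On heads take a fresh uniform step, and on tails sample from $\tilde Q$. Run both walks with the same random inputs. Their steps agree from the time $i_0$ of the first head onward.

Call $i<s$ *free* if tosses $i$ and $i+1$ are both heads. A free step is uniform and influences no other step. Condition on all inputs except the free steps, and suppose that $i_0\le s$. The two walks then have the same fixed last step. Their final positions are $a+\Sigma_k$ and $a'+\Sigma_k$, where $a$ and $a'$ are fixed, $|a-a'|\le R+2i_0$, and $\Sigma_k$ is the sum of the $k$ free steps.

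By the local limit theorem for bounded densities [3, Theorem 19.1] and Scheffé's lemma, $\Sigma_k/\sqrt k$ converges in total variation to a nondegenerate Gaussian. Hence the total variation distance between $\Sigma_k$ and its translates tends to zero, uniformly over bounded translations. With probability one, $i_0<\infty$ and $k\to\infty$ as $s\to\infty$. Both variables depend only on the coins, so dominated convergence gives the claim uniformly in the two starts.

*Step 2: passage to the flat walk.* Fix $s\ge2$. Take any sequences $e^{(n)}$, $e'^{(n)}$ and $f_n$ as in the statement, and let $y_n$ be the terminal vertex of $e^{(n)}$. Near $y_n$, use the coordinates $\xi(v)=\varepsilon^{-1}\exp_{y_n}^{-1}(v)$. Let $\eta_n$ give mass $(n\varepsilon^d\rho(y_n))^{-1}$ to each point $\xi(v)$. Lemma A.1, applied to a countable dense family of compactly supported continuous functions, shows that $\eta_n$ converges vaguely to Lebesgue measure.

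Extend $f_n$ by zero to non-edges. Along a subsequence, the two rescaled starting edges converge to pairs $e$ and $e'$. Along a further subsequence, $f_n\,\eta_n^{\otimes2}$ converges vaguely to a measure with a Lebesgue density $f$ satisfying $|f|\le1$.

For the walk started at $e^{(n)}$, the law of $(\xi(X_1),\dots,\xi(X_s))$ has a density with respect to $\eta_n^{\otimes s}$. By (4.4), these densities are uniformly bounded and have uniformly bounded support. Write $e=(\xi_{-1},\xi_0)$. By (4.4) and (4.5), the densities converge to
$$\prod_{i=1}^s\frac{\mathbf 1_{\{|\xi_i-\xi_{i-1}|\le1\}}\big(1+\beta\mathbf 1_{\{|\xi_i-\xi_{i-2}|\le1\}}\big)}{|B|\,N(\xi_{i-1}-\xi_{i-2})},$$
which is the path density of the flat walk. The convergence is locally uniform outside the closed null set where one of the distances in the indicators equals $0$ or $1$. The limit is continuous outside that set.

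Within the bounded support, small neighborhoods of the exceptional set have asymptotically small $\eta_n^{\otimes s}$-mass. Hence $P_n^sf_n(e^{(n)})\to P_\infty^sf(e)$. The same holds for $e'^{(n)}$, with the same $f$. Step 1 completes the proof. ∎

#### 4.3.3. Proof of Theorem 3.3

Write $N_{xy}=N(z(x,y))$. This is symmetric in $x$ and $y$ because $N$ is radial. Since $w$ is also symmetric, (4.4) gives the approximate reversal identity
$$N_{xy}\,P_n\big((x,y),(y,v)\big)=(1+o(1))\,N_{vy}\,P_n\big((v,y),(y,x)\big). \tag{4.11}$$
We use it only over a bounded number of steps. Fix a starting edge; all estimates below are uniform in this choice. Define
$$f_m(y,x)=\frac{n^2\varepsilon^d\,\mathbf P(e_m=(x,y))}{N_{xy}},\qquad a_m(y)=n\,\mathbf P(X_m=y).$$

*Boundedness.* Each transition has probability at most $C/(n\varepsilon^d)$. Conditioning on $e_{m-2}$ gives
$$\mathbf P(e_m=(x,y))\le C(n\varepsilon^d)^{-2}\,\mathbf P\big(\operatorname{dist}(X_{m-2},x)\le K_0\varepsilon\big).$$
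By (4.8) with $T=t_2$, we have $f_m\le C$ for $m\varepsilon^2\in[t_1/2,t_2]$.

*Flatness.* By the forward equation and (4.11),
$$f_{m+1}(v,y)=\frac1{N_{yv}}\sum_{x\sim y}f_m(y,x)\,N_{xy}\,P_n\big((x,y),(y,v)\big)=(1+o(1))\,P_nf_m(v,y).$$
Thus, for fixed $s$ and $m\varepsilon^2\in[t_1,t_2]$, we have $f_m=P_n^sf_{m-s}+o(1)$. Lemma 4.6 shows that, for each fixed $R$, the values of $f_m$ on edges at distance at most $R\varepsilon$ differ by $o(1)$. Using (4.2) with $F=N$ and the pair $(y,y)$, we obtain, for every $x\sim y$,
$$a_m(y)=\frac1{n\varepsilon^d}\sum_{v\sim y}N_{vy}f_m(y,v)=|B|\bar N\rho(y)\,f_m(y,x)+o(1). \tag{4.12}$$
So $a_m$ is bounded, and it varies by $o(1)$ over distances at most $R\varepsilon$.

*Identification.* Fix an integer $K\ge K_0$ and put $r=K\varepsilon$. By (4.6) and a covering argument, a ball of radius $r'\ge\varepsilon$ contains at most $Cn(r')^d$ sample points. The Gaussian bound then shows that
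$$\frac1n\sum_{\operatorname{dist}(v,y)>R\varepsilon}h_{r^2}(v,y)\to0\quad\text{as }R\to\infty,$$
uniformly in $y$ and in large $n$. Therefore, for $y\in\Omega_n$,
$$\mathbf E\,h_{r^2}(X_m,y)=\frac1n\sum_va_m(v)h_{r^2}(v,y)=a_m(y)\,\frac1n\sum_vh_{r^2}(v,y)+o(1).$$
Apply Lemma A.1 to $\varepsilon^dh_{r^2}$. Since $\mathrm d\mu=\omega^{-1}\mathrm d\mu_\kappa$, Theorem 2.1 gives
$$\frac1n\sum_vh_{r^2}(v,y)=\int h_{r^2}(\cdot,y)\,\omega^{-1}\,\mathrm d\mu_\kappa+o(1)=\frac1{\omega(y)}+o(1).$$
Together with (4.9) and the continuity of $h_t$ in $t$, this yields
$$\Big|\frac{a_m(y)}{\omega(y)}-h_{Dm\varepsilon^2}(X_0,y)\Big|\le\frac CK+o(1).$$
Letting $n\to\infty$ and then $K\to\infty$ proves part 1.

*Stationarity.* Since $h_t>0$, part 1 shows that the graph is connected for large $n$. Average part 1 over a starting edge with law $\vec\pi_n$, taking $m=\lfloor t\varepsilon^{-2}\rfloor$. This gives
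$$\limsup_{n\to\infty}\max_y|n\pi_n(y)-\omega(y)|\le\|\omega\|_\infty\|h_{Dt}-1\|_\infty .$$
The right side tends to zero as $t\to\infty$, which proves the first formula in (3.6). Averaging (4.12) in the same way proves the second. The formula in terms of degrees follows from (4.6) and the law of large numbers. ∎

### 4.4. Convergence of the embedding

In the next two lemmas, $W$ is fixed and the walk is stationary.

**Lemma 4.7 (Weak consistency).** *There is $\sigma_W>0$, depending only on $d$, $q$ and $W$, such that for each smooth $u$, uniformly in $f:\Omega_n\to\mathbb R$,*
$$\mathcal E_n(f,u)=-\sigma_W\langle f,\Delta_\kappa u\rangle_n+o(1)\big(\|f\|_n+\mathcal E_n(f)^{1/2}\big).$$

*Proof.* Write $\partial f(x,y)=(f(y)-f(x))/\varepsilon$. Then
$$\mathcal E_n(f,u)=\frac1{2W}\sum_{m=1}^W\sum_{i,j=1}^m\mathbf E\big[\partial f(e_i)\,\partial u(e_j)\big].$$
We have $\partial u(x,y)=\nabla u(y)\cdot z(x,y)+O(\varepsilon)$. Iterating (4.3) gives, for $j\ge i$,
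$$\mathbf E\big[\partial u(e_j)\mid e_i=(x,y)\big]=\nabla u(y)\cdot Q^{|i-j|}\iota\,(z(x,y))+o(1). \tag{4.13}$$
By (3.6) and (4.11), the time-reversed walk has transition probabilities $(1+o(1))P_n$. Since $\partial u$ is antisymmetric and $Q^k\iota$ is odd, (4.13) also holds for $j<i$.

Define
$$\Gamma=\frac1W\sum_{m=1}^W\sum_{i,j=1}^mQ^{|i-j|}\iota,\qquad \sigma_W=\tfrac12\nu(\zeta\,\Gamma_1).$$
The $m$th summand of $\nu(\zeta\Gamma_1)$ is $W^{-1}$ times the second moment of the first coordinate of $Z_1+\dots+Z_m$, for the stationary step chain. Hence $\sigma_W>0$. By equivariance, $\nu(\iota\otimes\Gamma)=2\sigma_WI$.

The term $m=1$ of $\mathcal E_n$ shows that $\sum_e\vec\pi_n(e)|\partial f(e)|\le(2W\mathcal E_n(f))^{1/2}$. Let $V=\omega\rho^{-1}\nabla u$. Using (4.13) and (3.6), we obtain
$$\mathcal E_n(f,u)=\frac1{2n^2\varepsilon^d|B|\bar N}\sum_{(x,y)\in\vec E_n}\partial f(x,y)\;V(y)\cdot(N\Gamma)(z(x,y))+o(1)\,\mathcal E_n(f)^{1/2}.$$
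Collect the edges that enter and leave $y$. Since $N\Gamma$ is odd and equivariant, the coefficient of $f(y)$ in the first term is
$$-\frac1{2n^2\varepsilon^{d+1}|B|\bar N}\sum_{v\sim y}\Big[\big(2V(y)+\varepsilon\nabla_{z'_v}V(y)\big)\cdot(N\Gamma)(z'_v)+O(\varepsilon^2)\Big].$$
We evaluate this sum with (4.2). The leading integral vanishes by oddness, and what remains is
$$-\frac{\sigma_W}n\,\rho\,\big(\operatorname{div}V+2V\cdot\nabla\log\rho\big)(y)+O\Big(\frac{\varepsilon+\delta/\varepsilon}n\Big).$$
Finally, $\rho(\operatorname{div}V+2V\cdot\nabla\log\rho)=\rho^{-1}\operatorname{div}(\rho^2V)=\omega\Delta_\kappa u$. The claim follows from (3.6). ∎

**Lemma 4.8 (Compactness).** *If $\|f_n\|_n=1$ and $\mathcal E_n(f_n)$ is bounded along a subsequence, then along that subsequence*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\sum_{l\le L}\langle f_n,\psi_l\rangle_n^2\ge1 .$$

*Proof.* Let $T_n$ be the vertex transition matrix of the first-order walk with $p'=q'=1$ and $\alpha'=1-\kappa/2$. This walk is reversible and has the same exponent $\kappa$. By (3.6), its stationary vertex law $\pi_n'$ equals $(1+o(1))\pi_n$, and its stationary edge law is comparable to $\vec\pi_n$. Hence
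$$\langle f_n,(I-T_n)f_n\rangle_{\pi'_n}\le C\varepsilon^2\mathcal E_n(f_n)\le C\varepsilon^2.$$
Since $1-s^m\le m(1-s)$ on $[-1,1]$, the spectral theorem gives
$$1\le\langle f_n,T_n^mf_n\rangle_{\pi_n'}+Cm\varepsilon^2+o(1).$$
Choose $m$ with $D(1)m\varepsilon^2\to t>0$. By Theorem 3.3,
$$\pi_n'(x)T_n^m(x,y)=\pi_n(x)\pi_n(y)\big(h_t(x,y)+o(1)\big).$$
Expanding $h_t$ in eigenfunctions, we obtain
$$1\le\sum_{l\le L}\langle f_n,\psi_l\rangle_n^2+\Big\|\sum_{l>L}e^{-t\Lambda_l}\psi_l\otimes\psi_l\Big\|_\infty+Ct+o(1).$$
Let $n\to\infty$, then $L\to\infty$, then $t\to0$. ∎

*Proof of Theorem 3.5. Part 1.* By (3.6) and the law of large numbers, any fixed finite set of the $\psi_l$ is asymptotically orthonormal for $\langle\cdot,\cdot\rangle_n$. Their energies are bounded because they are Lipschitz. Lemma 4.7 and the min-max principle give $\limsup_n\Lambda_{n,k}\le\sigma_W\Lambda_k$.

Take orthonormal eigenvectors $f_{n,1},\dots,f_{n,k}$. Every subsequence has a further subsequence along which $\Lambda_{n,i}\to\Lambda_i^*$ and $\langle f_{n,i},\psi_l\rangle_n\to c_{il}$ for all $i\le k$ and all $l$. Lemma 4.7 gives
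$$(\Lambda_i^*-\sigma_W\Lambda_l)\,c_{il}=0.$$
Apply Lemma 4.8 and Bessel's inequality to the fixed unit linear combinations of the $f_{n,i}$. This shows that the functions $f_i^*=\sum_lc_{il}\psi_l$ are orthonormal.

Thus $f_1^*,\dots,f_k^*$ are orthonormal eigenfunctions of $-\Delta_\kappa$ with eigenvalues at most $\Lambda_k^*/\sigma_W$. Hence $\Lambda_k^*\ge\sigma_W\Lambda_k$, and so equality holds. The sum defining $f_k^*$ is finite, and expanding the square shows that $\|f_{n,k}-f_k^*\|_n\to0$. Since the initial subsequence was arbitrary, part 1 follows.

*Part 2.* Fix a rational $t_0\in(0,\tau)$. The terms of $\mathsf C_n$ with $Dm\varepsilon^2<t_0$ have total mass $t_0/\tau+o(1)$. By the strong law for U-statistics with an integrable kernel, the contribution of $t<t_0$ to $n^{-2}\sum_{x\ne y}\omega(x)\omega(y)\bar h_\tau(x,y)$ has the same limit.

For the remaining terms, Theorem 3.3 gives, uniformly,
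$$n^2\,\mathbf P(X_0=x,X_m=y)=\omega(x)\omega(y)h_{Dm\varepsilon^2}(x,y)+o(1).$$
The kernel $h_t$ is symmetric, and its Riemann sums over $[t_0,\tau]$ converge uniformly. The limit superior of the sum in (3.7) is therefore at most $2t_0/\tau$. Let $t_0\to0$.

*Part 3.* The two walks have the same $\kappa$ and the same $\tau$. By (3.7) and the strong law, both co-occurrence matrices have off-diagonal mass tending to $1$, and their entrywise $\ell^1$ distance tends to zero. By (3.6), the $\ell^1$ distance between the two stationary laws also tends to zero. This proves that the losses are uniformly close.

On matrices with entries in $[-L,L]$, the Hessian of $\mathcal R_n$ is diagonal with entries at least $c/n^2$, again by (3.6). Since $Y$ minimizes $\mathcal R_n$ over a convex set containing $Y'$,
$$\frac c{2n^2}\sum_{x,y}(Y_{xy}-Y'_{xy})^2\le\mathcal R_n(Y')-\mathcal R_n(Y)\le2\sup|\mathcal R_n-\mathcal R_n'|.$$
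The right side tends to zero. ∎

## 5. Conclusion

On neighborhood graphs of manifold data, the in-out parameter of node2vec selects a density exponent. Raising $q$ slows the walk and concentrates it where the data are dense, and the exponent moves strictly upward, through the value $2$ of ordinary edges, toward the value $3$ of triangles. The stationary law, the fixed-window spectral embedding and the diffusive-window skip-gram loss all have the same limits as for a first-order walk with degree weights.

Several questions remain open. Assumption L.1 forces polynomially growing degrees, and we do not know whether Theorem 3.3 persists down to the connectivity threshold when $q\ne1$. Proposition 3.4 shows that local irregularities can accumulate, so the answer may differ from that for reversible walks. We have also not treated manifolds with boundary, the nonlinear skip-gram loss with a fixed window, or the optimization dynamics used to minimize it.

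## Appendix A. Additional proofs

### A.1. Concentration

**Lemma A.1.** *Assume D.1 and L.1. Let $F_n:\mathcal M^3\to\mathbb R$ be measurable, with $|F_n|\le C$ and $\int F_n(x,y,\cdot)^2\,\mathrm d\mu\le C\varepsilon^d$ for all $x,y$. Then there is $C'$ such that, almost surely, for all large $n$,*
$$\max_{x,y\in\Omega_n}\Big|\frac1n\sum_{v\in\Omega_n}F_n(x,y,v)-\int F_n(x,y,\cdot)\,\mathrm d\mu\Big|\le C'\varepsilon^d\delta .$$

*Proof.* Condition on $x=x_i$ and $y=x_j$. The terms indexed by the other sample points are independent and bounded, with total variance at most $Cn\varepsilon^d$. For large $n$ we have $n\varepsilon^d\ge\log n$. Bernstein's inequality then bounds the deviation of their sum by $C''\sqrt{n\varepsilon^d\log n}=C''n\varepsilon^d\delta$, except with probability $n^{-4}$.

The at most two omitted terms change the average by $O(1/n)$, which is $O(\varepsilon^d\delta)$. A union bound over $(i,j)$ and the Borel–Cantelli lemma finish the proof. ∎

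### A.2. Proof of Proposition 3.4

Let $t_{xy}$ be the number of common neighbors of $x$ and $y$, and put $c=q/p-1$. For $\alpha=0$, the denominator in (3.1) is
$$S(x,y)=\deg(y)+\beta t_{xy}+c .$$
Suppose that a positive function $a$ on the vertices satisfies
$$a(y)S(x,y)=a(x)S(y,x)\qquad\text{for all }x\sim y. \tag{A.1}$$
Then the measure $a(y)S(x,y)$ on directed edges is stationary. Indeed, by the symmetry of $w$,
$$\sum_{x\sim y}a(y)S(x,y)\frac{w(x,v)}{S(x,y)}=a(y)S(v,y)=a(v)S(y,v).$$

Take $k$ disjoint triangles $\{u_j,v_j,v_j'\}$, and join $v_j$ to $u_{j+1}$ for each $j<k$. Attach leaves so that $\deg u_j=4$ and $\deg v_j=\deg v'_j=3$ for all $j$. The graph is periodic away from its ends, which gives the statement about balls.

The triangles are the only cycles. On each of them, (A.1) can be solved with $a(v_j)=a(v_j')$. Hence (A.1) has a positive solution on the whole graph, and it satisfies
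$$\frac{a(u_{j+1})}{a(u_j)}=\frac{4+\beta+c}{3+\beta+c}\cdot\frac{3+c}{4+c}=:r .$$
Since $\beta\neq0$, we have $r\ne1$. Finally, $\pi(u_j)$ is proportional to $a(u_j)\sum_{x\sim u_j}S(x,u_j)$, and this sum equals $4(4+c)+2\beta$ for every $j$. Thus $\pi(u_{j+1})=r\,\pi(u_j)$. ∎
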